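# Quantum learning of coherent states with a small quantum memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver that must tell the vacuum from a coherent state of unknown amplitude, given $n$ training copies, does better by keeping the copies until the signal arrives than by measuring them beforehand. We ask how much quantum memory this advantage takes when classical memory is free. For a memory of mean photon number $N>0$, the optimal excess risk is exactly $R^{\rm opt}+\Gamma/(2N+1)$, where $R^{\rm opt}$ is the collective optimum and $\Gamma$ is explicit. As $N\to0$ this stays strictly below the risk of every receiver without quantum memory. We show that the jump occurs at $N\sim1/n$ and compute the exact crossover. A memory of large dimension $d$ misses the collective optimum by $j_0^2\Gamma/2d$, where $j_0$ is the first zero of the Bessel function $J_0$. When $m$ independent training sets share one memory, about $\log_2m$ qubits produce the jump for all of them. Any further gain takes a number of qubits proportional to $m$, which we determine to within $0.111$ qubits per training set.

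## 1. Introduction

A learning machine is trained at one time and used at another, and something must be stored in between. If the training data are quantum states, it matters whether a classical record will do. It does for learning a unitary transformation [1] and for classifying two unknown pure qubit states [2]. It also does, asymptotically, for non-signalling machines that label very many test systems [3]. For other tasks, coherent processing gives large advantages [4], and the memory needed to learn a decoder has recently been studied [5].

Coherent states give a simple case where a classical record is not enough. Sentís, Guţă and Adesso [6] studied the readout of an optical register [7] whose cells return either the vacuum $|0\rangle$ or a coherent state $|\alpha\rangle$. The amplitude is close to a known value $\alpha_0$, and is otherwise available only through a training set $|\alpha\rangle^{\otimes n}$. They computed the excess risk $R^{\rm opt}$ of the best collective measurement. They also found that the best Gaussian estimate-and-discriminate (E&D) strategy has a larger risk $R^{\rm E\&D}$, at some amplitudes more than twice as large. Optical receivers for a closely related task were later proposed in [8].

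These two strategies are extremes. Suppose that the source is calibrated today and the cell is read tomorrow. The E&D receiver stores no quantum system overnight, while the collective receiver stores an entire oscillator. We consider what lies between: the receiver may process the training set in any way and keep an unlimited classical record, but only a limited quantum memory.

We address three questions: (i) what is the smallest excess risk for a memory of given size? (ii) how small can a memory be and still help? (iii) can many cells share one memory? We first reduce the problem to minimising a functional of one oscillator state (Section 2). We then minimise it under constraints on photon number, entropy and dimension (Section 3). The gap $R^{\rm E\&D}-R^{\rm opt}$ splits into two parts. One closes gradually as the memory grows. The other is removed by a memory that is almost always empty (Section 4), and its cost grows only logarithmically with the number of cells (Section 5). Section 6 discusses the results, and the longer proofs are in the Appendices.

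The closest work on limited storage concerns reproducing states: fidelity benchmarks for coherent states [9, 10], compression of identical copies [11], and rate distortion with free classical communication [12]. Our problem leads instead to lower bounds on the symmetric logarithmic derivative (SLD) Fisher information in terms of the spectrum of a state. For one mode we adapt arguments of Giedke *et al.* [13] and of Beigi and Rahimi-Keshari [14]. For many modes, Beigi and Mehrabi [15] recently obtained the sharp inequality for the Wigner–Yanase information. That quantity determines the SLD information only up to a factor of two, which here is worth one qubit per cell. We reduce this loss to $0.111$ qubits.

## 2. Store & Discriminate strategy

We use the model of [6]. The signal is $|0\rangle$ or $|\alpha\rangle$ with equal probabilities, where
$$\alpha=\alpha_0+\epsilon u,\qquad \epsilon=n^{-1/2},\qquad \alpha_0>0,$$
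and $u\in\mathbb C$ has density $G(u)=e^{-|u|^2/\mu^2}/\pi\mu^2$. Beam splitters and a displacement reversibly convert the training set into one mode in the state $|u\rangle$.

We write $[\psi]=|\psi\rangle\langle\psi|$, $a=\hat q+i\hat p$ and $\hat n=a^\dagger a$. Entropies are in nats. For a vector-valued function of $u$ we set $\|\xi\|^2=\int G(u)|\xi(u)|^2d^2u$, and $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

A *store-and-discriminate* strategy applies an instrument to $|u\rangle$, records the outcome $\omega$, and places the output in the memory. When the signal arrives, it is measured jointly with the memory, in a way that depends on $\omega$. We may assume that each outcome has a single Kraus operator $K_\omega$ [16], since recording the Kraus index increases neither the error nor any memory cost considered below.

The average input is the thermal state $\tau=(1-z)z^{\hat n}$, with $z=\mu^2/(1+\mu^2)$. For an outcome with probability density $p(\omega)$, define
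$$\phi(u)=\frac{K_\omega|u\rangle}{\sqrt{p(\omega)}},\qquad A=\frac{K_\omega\sqrt\tau}{\sqrt{p(\omega)}},\qquad \sigma_\omega=AA^\dagger,\qquad \rho_\omega=A^\dagger A .$$
The operator $A$ is Hilbert–Schmidt even when a continuous outcome makes $K_\omega$ unbounded. Here $\sigma_\omega$ is the conditional state of the memory. The *retrodicted state* $\rho_\omega$ of the training mode has the same nonzero eigenvalues. Expanding in the Fock basis gives
$$\sqrt{G(u)}\,\phi(u)=(\pi z)^{-1/2}A\,|u/\sqrt z\rangle. \tag{1}$$
The $\rho_\omega$ average to $\tau$, so almost all of them have $\operatorname{tr}\rho_\omega\hat n^2<\infty$. All states called $\rho$ below are assumed to have this property.

We turn to the signal. Put
$$c=e^{-\alpha_0^2/2},\qquad s=\sqrt{1-c^2},\qquad \eta=\sqrt{1-\alpha_0^2c^2/s^2}>0 .$$
We can write $[0]-[\alpha]=s([h_+]-[h_-])$, with $h_\pm$ orthogonal and of equal length. Appendix A shows that, for three fixed orthonormal vectors $e_+,e_-,f$,
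$$\begin{aligned}
h_+&=(1+\epsilon\kappa_+)e_++\epsilon\gamma\,e_-+\epsilon b_+u\,f+O(\epsilon^2|u|^2),\\
h_-&=(1+\epsilon\kappa_-)e_--\epsilon\gamma^*e_++\epsilon b_-u\,f+O(\epsilon^2|u|^2).
\end{aligned}\tag{2}$$
The $\kappa_\pm$ are real-linear functions of $u$ whose form will not matter, and
$$\gamma(u)=\frac{\alpha_0c}{2s}\Big(\operatorname{Re}u-\frac is\operatorname{Im}u\Big),\qquad b_\pm=\mp\frac\eta s\sqrt{\frac{1\mp s}2}.$$

### Excess risk

Let $P_{\rm e}$ be the average error probability and $P_{\rm e}^*$ its minimum when $\alpha$ is known. Given $\omega$, the best measurement is projective [17]. If $M$ is the projector for the answer "vacuum", substituting the decomposition of $[0]-[\alpha]$ gives $n(P_{\rm e}-P_{\rm e}^*)=\int p(\omega)R_\omega\,d\omega$, where
$$R_\omega=\frac{s}{2\epsilon^2}\Big(\|(1-M)\,\phi\otimes h_+\|^2+\|M\,\phi\otimes h_-\|^2\Big). \tag{3}$$
For a given memory constraint, let $R_{n,\mu}$ be the infimum of $n(P_{\rm e}-P_{\rm e}^*)$ over all strategies, which may depend on $n$ and $\mu$. We say that the optimal excess risk is $R$ if both $\liminf_nR_{n,\mu}$ and $\limsup_nR_{n,\mu}$ tend to $R$ as $\mu\to\infty$. This is the order of limits used in [6].

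The receiver should use its memory to undo the small rotation (2). Its ability to do so is measured by three estimation errors,
$$V_q=\inf_{X=X^\dagger}\|(X-\operatorname{Re}u)\phi\|^2,\quad V_p=\inf_{X=X^\dagger}\|(X-\operatorname{Im}u)\phi\|^2,\quad W=\inf_Y\|(Y-u)\phi\|^2,$$
where $X$ and $Y$ are bounded operators on the memory. They enter with the weights
$$g_q=\frac{\alpha_0^2c^2}{4s},\qquad g_p=\frac{\alpha_0^2c^2}{4s^3},\qquad w=\frac s2b_+^2=\frac{(1-s)\eta^2}{4s}.$$
Indeed, splitting an arbitrary $X$ into Hermitian and anti-Hermitian parts and using the parallelogram law gives
$$\inf_X\frac s2\Big(\|(X-\gamma)\phi\|^2+\|(X^\dagger-\gamma^*)\phi\|^2\Big)=g_qV_q+g_pV_p. \tag{4}$$

Let $\rho=\rho_\omega$ have eigenvalues $\lambda_i$, a complete eigenbasis $|i\rangle$ and support projector $\Pi$. Put $\Pi^\perp=1-\Pi$ and $\psi(x,y)=(x-y)^2/(x+y)$, with $\psi(0,0)=0$. Appendix A gives
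$$V_q=\frac z4(1+F_q),\qquad V_p=\frac z4(1+F_p),\qquad W=zL, \tag{5}$$
where
$$F_q(\rho)=2\sum_{i,l}\psi(\lambda_i,\lambda_l)|\hat q_{il}|^2,\qquad L(\rho)=\|\Pi^\perp a^\dagger\sqrt\rho\,\|_2^2,$$
and $F_p$ is defined likewise. Thus $F_q$ and $F_p$ are the SLD Fisher informations for displacements, while $L$ measures how far $a^\dagger$ leads out of the support. We obtain $g_qV_q+g_pV_p+wW=zJ(\rho)$, with
$$J(\rho)=R^{\rm opt}+\frac{g_qF_q(\rho)+g_pF_p(\rho)}4+wL(\rho),\qquad R^{\rm opt}=\frac{g_q+g_p}4. \tag{6}$$
The constant $R^{\rm opt}$ is the collective risk of [6]. The functional $J$ governs the problem in the following sense, proved in Appendix B.

*Attainability.* For any state $\rho$, consider the instrument
$$K_\omega=\pi^{-1/2}\sqrt\rho\,\hat D(-\omega),\qquad\omega\in\mathbb C, \tag{7}$$
where $\hat D$ is the displacement operator. Followed by the best measurement, it has $\limsup_nn(P_{\rm e}-P^*_{\rm e})\le J(\rho)$ for every $\mu$. Its output lies in the support of $\rho$, and averages over $\omega$ to $\rho$ for every $u$.

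*Converse.* Suppose that each outcome has a cost $C_\omega\ge0$, whose average is constrained to be at most $C>0$. If $J(\rho_\omega)\ge\Psi(C_\omega)$ for a convex, nonincreasing function $\Psi\ge0$, then
$$\liminf_nR_{n,\mu}\ge z\,\Psi(C). \tag{8}$$

Finally, we balance the two quadratures. Let $\Sigma_r$ be the squeezer with $\Sigma_r^\dagger a\Sigma_r=a\cosh r+a^\dagger\sinh r$. Set $e^{2r_0}=1/s$ and $\tilde\rho=\Sigma_{r_0}\rho\Sigma_{r_0}^\dagger$. This divides $F_q$ by $s$ and multiplies $F_p$ by $s$, so
$$J(\tilde\rho)=R^{\rm opt}+\Gamma F(\rho)+wL(\tilde\rho), \tag{9}$$
where
$$F(\rho)=\frac{F_q+F_p}2=\sum_{i,l}\psi(\lambda_i,\lambda_l)|a_{il}|^2,\qquad \Gamma=\frac{\sqrt{g_qg_p}}2=\frac{\alpha_0^2}{8(e^{\alpha_0^2}-1)} .$$

## 3. Memories of bounded size

We now bound $F$ in terms of the spectrum. Order the positive eigenvalues as $\lambda_0\ge\lambda_1\ge\cdots$, and place the kernel after them. For $\lambda_l>0$ put $T_l=\sum_{k\ge l}\lambda_k$ and $N_l=T_{l+1}/\lambda_l$. Then
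$$F(\rho)\ \ge\ \sum_k(k+1)\,\psi(\lambda_k,\lambda_{k+1})\ \ge\ \sum_l\frac{\lambda_l}{2N_l+1}. \tag{10}$$

The first inequality follows the rearrangement argument of [13]. For $i\le k<l$, the ratio $(\lambda_k-\lambda_{k+1})/(\lambda_k+\lambda_{k+1})$ is at most $(\lambda_i-\lambda_l)/(\lambda_i+\lambda_l)$. Multiplying by $\lambda_k-\lambda_{k+1}$ and summing gives
$$\psi(\lambda_i,\lambda_l)\ge\sum_{i\le k<l}\psi(\lambda_k,\lambda_{k+1}).$$
If $\Pi_k$ projects onto the first $k+1$ eigenvectors, we deduce $F\ge\sum_k\psi(\lambda_k,\lambda_{k+1})\|\Pi_k^\perp a^\dagger\Pi_k\|_2^2$. It remains to note that
$$\|\Pi_k^\perp a^\dagger\Pi_k\|_2^2-\|\Pi_k^\perp a\Pi_k\|_2^2=\operatorname{tr}\Pi_k[a,a^\dagger]=k+1 .$$

The second inequality uses the tail-sum idea of [14]. Write the middle expression as $\sum_l\sum_{k\ge l}\psi(\lambda_k,\lambda_{k+1})$. By Cauchy–Schwarz, the inner sum is at least $\lambda_l^2/(T_l+T_{l+1})=\lambda_l/(2N_l+1)$.

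The same numbers $N_l$ account for the cost. Let $H(N)=(N+1)\ln(N+1)-N\ln N$. Then
$$\sum_l\lambda_lN_l=\sum_kk\lambda_k,\qquad \sum_l\lambda_lH(N_l)=S(\rho), \tag{11}$$
the latter because $\lambda_lH(N_l)=T_l\ln T_l-T_{l+1}\ln T_{l+1}-\lambda_l\ln\lambda_l$. A thermal state with $N$ photons has $N_l=N$ and gives equality in (10).

### Excess risk

*No quantum memory.* Here $\rho$ is pure, and (6) becomes
$$J=(g_q+w)(\tfrac14+\operatorname{Var}\hat q)+(g_p+w)(\tfrac14+\operatorname{Var}\hat p).$$
Since $\operatorname{Var}\hat q\operatorname{Var}\hat p\ge1/16$, the minimum is attained by a squeezed vacuum and equals
$$R^{\rm E\&D}=\tfrac14\big(\sqrt{g_q+w}+\sqrt{g_p+w}\big)^2. \tag{12}$$
This is the value found in [6] for Gaussian measurements.

*Bounded photon number.* Let the memory be one mode, with mean photon number at most $N$. Since $\operatorname{tr}\sigma_\omega\hat n\ge\sum_kk\lambda_k$, Eqs. (9)–(11) and convexity give
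$$J(\rho_\omega)\ge R^{\rm opt}+\frac\Gamma{2\operatorname{tr}\sigma_\omega\hat n+1},$$
and (8) applies. For attainability, take $\rho$ thermal with $N>0$ photons, use (7) with $\tilde\rho$, and undo the squeezing before storage. This state has full rank, so $L=0$. The optimal excess risk is therefore
$$\boxed{\,R(N)=R^{\rm opt}+\frac{\Gamma}{2N+1}\quad\text{for every }N>0.\,} \tag{13}$$

The optimal instrument is Gaussian. It squeezes the training mode and sends it through a beam splitter of transmissivity $N/(N+1)$. The reflected beam is heterodyned, and the result is used to displace the transmitted beam back towards the origin before it is stored.

The limit of (13) as $N\to0$ is
$$R^{\rm opt}+\Gamma=\tfrac14\big(\sqrt{g_q}+\sqrt{g_p}\big)^2<R^{\rm E\&D}=R(0). \tag{14}$$
The risk is thus discontinuous at zero memory, for every $\alpha_0>0$. At $\alpha_0=1$ it drops from $0.1747$ to $0.1474$, and then decreases continuously to $R^{\rm opt}=0.0747$. Note also that $\Gamma<R^{\rm opt}$. The ratio $R^{\rm E\&D}/R^{\rm opt}$ can therefore exceed two, as observed in [6], only because of the jump.

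*Bounded entropy.* Suppose instead that $\int p(\omega)S(\sigma_\omega)d\omega\le S$, with $S>0$. Let $\Phi$ be the largest convex function below the curve $H(N)\mapsto1/(2N+1)$. Eqs. (10) and (11) give $F(\rho)\ge\Phi(S(\rho))$. A random choice between two thermal instruments with positive photon numbers comes arbitrarily close to this bound. Hence the optimal excess risk is
$$R^{\rm opt}+\Gamma\,\Phi(S). \tag{15}$$
Numerically, $\Phi$ is linear up to $S\approx0.70$, about one qubit, and follows the thermal curve afterwards.

*Bounded dimension.* For a $d$-level memory, attainability and (8) with constant $\Psi$ give
$$R_d=\inf_{\operatorname{rank}\rho\le d}J(\rho).$$
A decreasing spectrum of length $d$ has $\sum_kk\lambda_k\le(d-1)/2$. Thus $R_d\ge R^{\rm opt}+\Gamma/d$, and no finite memory reaches the collective optimum. Appendix C gives the sharp asymptotics
$$R_d=R^{\rm opt}+\big(1+o(1)\big)\frac{j_0^2\,\Gamma}{2d},\qquad j_0=2.4048\ldots \tag{16}$$

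## 4. Faint memories

At finite $n$ there should be a scale on which the jump (14) takes place. Let the memory have mean photon number at most $N=\nu/n$, with $\nu>0$ fixed.

Suppose that the classical record estimates $u$ with residual error $v$, of variance $V$. The memory can then be left in a state close to $|0\rangle+\epsilon v\sqrt{\nu/V}\,|1\rangle$. By (2), the same error sends the signal into the direction $f$ with amplitude $\epsilon b_\pm v$. Both amplitudes are proportional to $v$, so they interfere in a way that does not depend on $v$. On these rare events, the receiver has to distinguish the two *known* unnormalised vectors
$$\chi_\pm=\sqrt\nu\,|1\rangle\otimes e_\pm+b_\pm\sqrt V\,|0\rangle\otimes f. \tag{17}$$
They are parallel at $\nu=0$ and become orthogonal as $\nu$ grows.

### Excess risk

By Helstrom's formula, the minimum of $\frac s2(|(1-M)\chi_+|^2+|M\chi_-|^2)$ over projectors is
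$$\Lambda(V,\nu)=\frac{s\nu}2+w_0V-\sqrt{\Big(\frac{s\nu}2+w_0V\Big)^2-c^2w_0^2V^2},\qquad w_0=\frac{\eta^2}{4s}. \tag{18}$$
Appendix D proves that this strategy, with the best squeezing, is optimal among all instruments:
$$\boxed{\,R^{\rm faint}(\nu)=\min_{r\in\mathbb R}\Big\{g_q\frac{1+e^{2r}}4+g_p\frac{1+e^{-2r}}4+\Lambda(\cosh^2r,\nu)\Big\}.\,} \tag{19}$$

We have $\Lambda(V,0)=wV$, and $\Lambda\to0$ as $\nu\to\infty$. So (19) interpolates continuously between $R^{\rm E\&D}$ and $R^{\rm opt}+\Gamma$. By monotonicity in $N$, a memory with $nN\to0$ gives no gain, while one with $nN\to\infty$ gives the whole jump. A single qubit attains (19).

## 5. A memory shared by many cells

Now let $m$ cells be illuminated by $m$ sources, with independent parameters $u_1,\dots,u_m$ distributed as before. The $m$ training sets are processed jointly into one memory of dimension $d$. Afterwards, a uniformly chosen cell is announced and read.

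Section 2 applies to each cell with $a$ replaced by $a_j$, and with (7) replaced by its $m$-mode version. The optimal excess risk is therefore
$$R_d^{(m)}=\inf_{\operatorname{rank}\rho\le d}\bar J(\rho),$$
where $\rho$ is an $m$-mode state and a bar denotes the average over modes.

For upper bounds, let $\rho$ be the $m$-mode thermal state with $N$ photons per mode, conditioned on at most $k$ photons in total. Its rank is $\binom{m+k}k\le e^{mH(k/m)}$. Let $Q$ be the probability of the condition, and $Q'$ the conditional probability of exactly $k$ photons. Separating the transitions that leave the support gives
$$\bar F(\rho)\le\frac1{(2N+1)Q}+Q'\Big(1+\frac km\Big),\qquad \bar L(\tilde\rho)=Q'\Big(1+\frac km\Big)\cosh^2r_0. \tag{20}$$

We need two lower bounds. The first is useful when $d<m$. Keep in (6) only the matrix elements between the support and the kernel:
$$\bar J-R^{\rm opt}\ge\frac1m\sum_i\lambda_i\sum_j\Big(g_q\big|\Pi^\perp\hat q_j|i\rangle\big|^2+g_p\big|\Pi^\perp\hat p_j|i\rangle\big|^2+w\big|\Pi^\perp a_j^\dagger|i\rangle\big|^2\Big).$$
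For fixed $i$, the inner sum is invariant under real orthogonal changes of modes. The conditions $\Pi\hat q|i\rangle=\Pi\hat p|i\rangle=0$ impose at most $4d$ real linear constraints on a real combination of modes. We can therefore choose a basis in which at least $m-4d$ modes satisfy them. Each such mode contributes
$$(g_q+w)\langle i|\hat q^2|i\rangle+(g_p+w)\langle i|\hat p^2|i\rangle+w/2\ \ge\ R^{\rm E\&D}-R^{\rm opt}.$$
Consequently
$$R^{\rm E\&D}\ \ge\ R^{(m)}_d\ \ge\ R^{\rm E\&D}-\frac{4d}m\big(R^{\rm E\&D}-R^{\rm opt}\big). \tag{21}$$

The second lower bound replaces (10), whose proof is specific to one mode. Let
$$\theta(x)=\frac{(1-x^2)\operatorname{artanh}x}{2x^2},$$
and let $\check\theta$ be the largest convex function below $\theta$ on $(0,1]$. Appendix E proves that every finite-rank $m$-mode state with $t=\bar F(\rho)<1$ satisfies
$$\frac{S(\rho)}m\ \ge\ \int_t^1\frac{2\check\theta(x)}{1-x^2}\,dx\ \ge\ H\Big(\frac{1-t}{2t}\Big)-\delta, \tag{22}$$
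where $\delta\approx0.0768$ nats, or $0.111$ qubits. The integrand is strictly positive. For comparison, a product of identical thermal states has $S/m=H((1-t)/2t)$.

### Excess risk

As $m\to\infty$ we obtain three regimes.

1. *If $d/m\to0$, then $R_d^{(m)}\to R^{\rm E\&D}$.* This follows from (21).

2. *If $d>m$ and $(\ln d)/m\to0$, then $R_d^{(m)}\to R^{\rm opt}+\Gamma$.* Taking $k=1$ and $N\to0$ in (20) gives $R^{(m)}_{m+1}\le R^{\rm opt}+\Gamma$ for every $m$. Conversely, $S(\rho)\le\ln d$, so the first inequality in (22) forces $\bar F\ge1-o(1)$.

3. *If $(\ln d)/m\to S>0$, then*
$$R^{\rm opt}+\Gamma\,\Phi(S+\delta)-o(1)\ \le\ R^{(m)}_d\ \le\ R^{\rm opt}+\Gamma\,\Phi(S)+o(1). \tag{23}$$
The lower bound follows from (9) and (22). For the upper bound, take $k=\lfloor mN'\rfloor$ in (20), with $N'$ slightly above $N$. The law of large numbers gives $Q\to1$ and $Q'\to0$. Dividing the cells into two groups with different $N$ yields the convex envelope.

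Thus a memory of $\lceil\log_2(m+1)\rceil$ qubits lowers the risk by the full jump, whichever cell is later read. No further gain is possible until the number of qubits is proportional to $m$.

## 6. Discussion

The collective advantage of [6] has two origins, and limiting the memory separates them. Correcting a rotation between the Helstrom vectors $e_\pm$ involves an operator together with its adjoint, as in (4). It therefore needs estimates of both quadratures by observables, and its price is set by the Fisher information. Correcting the leakage into the otherwise empty direction $f$ involves a single operator $Y$, which need not be an observable. An attenuated coherent state is still an exact eigenvector of $a$, however faint it is, so this second correction is almost free.

The trade-offs (13), (15) and (19) are exact, and (16) is asymptotically sharp. Two points remain open. For fixed $d\ge2$ we have a variational formula for $R_d$, but no closed form. We also do not know whether $\delta$ can be removed from (23), that is, whether joint processing of many training sets ever improves on (15). Finally, all results take $n\to\infty$ at fixed $m$. We have not determined how large $n$ must be for the logarithmic memory of Section 5 to reach its limiting performance.

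## Appendix A. Helstrom vectors and estimation errors

Write $|\alpha\rangle=c_\alpha|0\rangle+s_\alpha e_\alpha$, where $e_\alpha\perp|0\rangle$ is a unit vector, $s_\alpha=\cos2\vartheta$ and $c_\alpha=\sin2\vartheta$. Diagonalising $[0]-[\alpha]$ gives
$$h_+=\sqrt{s_\alpha/s}\,\big(\cos\vartheta\,|0\rangle-\sin\vartheta\,e_\alpha\big),\qquad h_-=\sqrt{s_\alpha/s}\,\big(\sin\vartheta\,|0\rangle+\cos\vartheta\,e_\alpha\big).$$
Let $e$ and $e_\pm$ be the values of $e_\alpha$ and $h_\pm$ at $\alpha_0$. The photon number in $e$ has mean $\alpha_0^2/s^2$ and variance $\alpha_0^2\eta^2/s^2$. Hence
$$\hat ne=\frac{\alpha_0^2}{s^2}e+\frac{\alpha_0\eta}sf$$
for a unit vector $f$ orthogonal to $e$ and $|0\rangle$. Since $e_\alpha\propto(\alpha/\alpha_0)^{\hat n}e$, the first-order changes are
$$\Delta e=\epsilon\Big(i\frac{\alpha_0}{s^2}\operatorname{Im}u\;e+\frac\eta su\,f\Big),\qquad \Delta\vartheta=-\epsilon\frac{\alpha_0c}{2s}\operatorname{Re}u .$$
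This gives (2). The remainder bound holds for all $u$, because $h_\pm$ are bounded everywhere and smooth near $\alpha_0$.

To prove (5), substitute $u=\sqrt z\,v$ in (1) and use the polar decomposition of $A$. Each error becomes $z$ times the corresponding error for the function $\sqrt\rho\,|v\rangle$ and the measure $d^2v/\pi$. Using $\int v^kv^{*l}[v]\,d^2v/\pi=a^ka^{\dagger l}$, we find
$$\begin{aligned}
\int\big|(X-\operatorname{Re}v)\sqrt\rho\,|v\rangle\big|^2\frac{d^2v}\pi&=\|X\sqrt\rho-\sqrt\rho\,\hat q\|_2^2+\tfrac14,\\
\int\big|(Y-v)\sqrt\rho\,|v\rangle\big|^2\frac{d^2v}\pi&=\|Y\sqrt\rho-\sqrt\rho\,a\|_2^2 .
\end{aligned}\tag{A.1}$$
The first minimisation is Personick's problem [18]. Treating the entries $(i,l)$ and $(l,i)$ together gives
$$X_{il}=\frac{2\sqrt{\lambda_i\lambda_l}}{\lambda_i+\lambda_l}\,\hat q_{il},$$
with minimum $(1+F_q)/4$. In the second, $Y$ can cancel exactly those columns of $\sqrt\rho\,a$ that are indexed by the support, which leaves $L$. Both optimisers act within the support. Their finite truncations approach the infima, since $\operatorname{tr}\rho\hat n<\infty$.

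## Appendix B. Bounds on the excess risk

### Attainability

For the instrument (7), the memory vector is $\pi^{-1/2}\sqrt\rho\,|v\rangle$ up to a phase, where $v=u-\omega$. Given bounded $X$ and $Y$, set
$$T=\big(X+\gamma(\omega)\big)\otimes|e_-\rangle\langle e_+|+b_+(Y+\omega)\otimes|f\rangle\langle e_+|,\qquad U=e^{-\epsilon(T-T^\dagger)} .$$
Apply $U$, and answer "vacuum" if the signal is then found in $e_+$. For any memory vector $\varphi$, Eq. (2) gives
$$\begin{aligned}
(1-[e_+])\,U(\varphi\otimes h_+)&=\epsilon\big(\gamma(v)-X\big)\varphi\otimes e_-+\epsilon b_+(v-Y)\varphi\otimes f,\\
[e_+]\,U(\varphi\otimes h_-)&=\epsilon\big(X^\dagger-\gamma(v)^*\big)\varphi\otimes e_+,
\end{aligned}$$
up to $O\big(\epsilon^2(1+|u|+|v|)^2|\varphi|\big)$. The remainder does not contribute to the limit of the risk, because $u$ and $v$ have finite fourth moments. Integrating over $\omega$ and $u$, and optimising $X$ and $Y$ by (4) and (A.1), gives $J(\rho)$.

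### Converse

Fix $E<\infty$. We show that, uniformly over outcomes with $\operatorname{tr}\rho_\omega\hat n^2\le E$,
$$R_\omega\ge g_qV_q+g_pV_p+wW-o(1)\qquad(n\to\infty). \tag{B.1}$$
By (1), $\|u^2\phi\|$ is bounded on these outcomes, and hence so is the right-hand side. It is enough to consider a sequence of outcomes and projectors along which $R_\omega$ is bounded. We omit tensor signs, write $\sigma=\sigma_\omega$, and use $\simeq$ for equality up to $o(1)$ in norm.

*Step 1.* By (2) and (3), $\|(1-M)\phi e_+\|$ and $\|M\phi e_-\|$ are $O(\epsilon)$. Let $P$ project onto the eigenvalues of $\sigma$ that are at least $\epsilon$. Put $P_\pm=P\otimes[e_\pm]$ and $P_0=1-P_+-P_-$. Since $\sigma\ge\epsilon P$, we have in operator norm
$$(1-M)P_+,\quad MP_-,\quad [M,P_0]\ =\ O(\sqrt\epsilon). \tag{B.2}$$

Let $D_k$ be the dimension of the space with at most $k$ photons. The eigenvalues of $\rho_\omega$ beyond the first $D_k$ sum to at most $E/k^2$. Hence $\|P^\perp\phi\|^2\le D_k\epsilon+E/k^2$ for every $k$, so $P^\perp\phi\simeq0$. Also $\|uP^\perp\phi\|^2\le\|u^2\phi\|\,\|P^\perp\phi\|\to0$.

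Write $R_\omega=\frac s2(\|\xi_+\|^2+\|\xi_-\|^2)$, with $\xi_+=\epsilon^{-1}(1-M)\phi h_+$ and $\xi_-=\epsilon^{-1}M\phi h_-$. The preceding estimates give
$$\begin{aligned}
\xi_+&\simeq\epsilon^{-1}(1-M)\phi e_++\gamma\phi e_-+b_+(1-M)u\phi f,\\
\xi_-&\simeq\epsilon^{-1}M\phi e_--\gamma^*\phi e_++b_-Mu\phi f .
\end{aligned}$$

*Step 2.* Let $Z=\epsilon^{-1}\langle e_-|M|e_+\rangle$, an operator on the memory. By Step 1, $\|Z\phi\|$ and $\|Z^\dagger\phi\|$ are bounded, and
$$P_-\xi_+\simeq(\gamma-PZ)\phi\,e_-,\qquad P_+\xi_-\simeq(PZ^\dagger-\gamma^*)\phi\,e_+ .$$
Set $X=PZP$, so that $PZ\phi=X\phi+PZP^\perp\phi$. The last two terms are orthogonal, because $P$ commutes with $\sigma$. For the same reason $\|Z^\dagger P\phi\|\le\|Z^\dagger\phi\|$, and therefore
$$|\langle\gamma\phi,PZP^\perp\phi\rangle|\le\|Z^\dagger P\phi\|\,\|\gamma^*P^\perp\phi\|=o(1).$$
Thus $\|P_-\xi_+\|^2\ge\|(X-\gamma)\phi\|^2-o(1)$. The same argument applies to $\xi_-$, and we obtain
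$$\|P_-\xi_+\|^2+\|P_+\xi_-\|^2\ge\|(X-\gamma)\phi\|^2+\|(X^\dagger-\gamma^*)\phi\|^2-o(1). \tag{B.3}$$

*Step 3.* By (B.2),
$$\begin{aligned}
P_0\xi_+&\simeq\epsilon^{-1}P_0(1-M)\phi e_++b_+(1-M)u\phi f,\\
P_0\xi_-&\simeq\epsilon^{-1}P_0M\phi e_-+b_-Mu\phi f .
\end{aligned}\tag{B.4}$$
Let $\varrho$ be the component of $u\phi$ orthogonal to all functions $Y\phi$. Then $\|\varrho\|^2=W$ and $\int G\,|\varrho\rangle\langle\phi|\,d^2u=0$. So $B\varrho$ is orthogonal to $B'\phi$ for all bounded maps $B,B'$ from the memory to memory and signal. Discarding the parts of (B.4) that are limits of functions $B'\phi$, and using $|b_-|>|b_+|$, we get
$$\begin{aligned}
\|P_0\xi_+\|^2+\|P_0\xi_-\|^2&\ge b_+^2\|(1-M)\varrho f\|^2+b_-^2\|M\varrho f\|^2-o(1)\\
&\ge b_+^2W-o(1).
\end{aligned}$$
Adding this to (B.3) and using (4) proves (B.1). The proof is unchanged for $m$ modes, with $u_j$ in place of $u$ and $\hat n$ the total photon number.

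*Step 4.* Let $\ell-\ell'x$ be a supporting line of $\Psi$ at $C$, so that $\ell,\ell'\ge0$. By Markov's inequality, the outcomes excluded from (B.1) have probability at most $\operatorname{tr}\tau\hat n^2/E$. They satisfy $R_\omega\ge0$. Hence
$$\liminf_nR_{n,\mu}\ge z\big[\ell\,(1-\operatorname{tr}\tau\hat n^2/E)-\ell'C\big].$$
Letting $E\to\infty$ gives (8).

## Appendix C. Memories of large dimension

The function $B(x)=J_0(j\sqrt x)$ is entire and satisfies $(xB')'=-j^2B/4$.

For the lower bound, take $0<j<j_0$. Then $y=-B'/B$ is smooth on $[0,1]$, and $(xy)'-xy^2=j^2/4$. For all real $t$,
$$\psi(\lambda,\lambda')\ge2t(\lambda-\lambda')-t^2(\lambda+\lambda').$$
Use this in (10) with $t_k=y((k+1)/d)/d$. For any state of rank at most $d$ we find
$$F\ge\sum_{k<d}\lambda_k\Big[2(k+1)t_k-2kt_{k-1}-(k+1)t_k^2-kt_{k-1}^2\Big].$$
By Taylor's theorem, every bracket equals $j^2/2d+O(d^{-2})$, uniformly in $k$. Now let $d\to\infty$ and then $j\to j_0$.

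For the upper bound, take $j=j_0$, and let $\rho$ be diagonal in the Fock basis with $\lambda_k\propto B(k/d)^2$ for $k<d$. Since $\psi(\lambda,\lambda')\le2(\sqrt\lambda-\sqrt{\lambda'})^2$ and $B(1)=0$,
$$F(\rho)\le\frac{2+o(1)}d\,\frac{\int_0^1xB'^2\,dx}{\int_0^1B^2\,dx}=\big(1+o(1)\big)\frac{j_0^2}{2d}.$$
Moreover $L(\tilde\rho)=d\lambda_{d-1}\cosh^2r_0=O(d^{-2})$. Eq. (9) now gives (16).

## Appendix D. Excess risk for faint memories

### Attainability

Let $\varphi_k=\Sigma_r|k\rangle$ and $V=\cosh^2r$, so that $a^\dagger\varphi_0=\sqrt V\varphi_1$. Use (7) with
$$\rho=(1-\nu\epsilon^2)[\varphi_0]+\nu\epsilon^2[\varphi_1],$$
and store $\varphi_k$ as $|k\rangle$. The mean photon number is $\nu/n$. The memory vector is
$$\pi^{-1/2}\langle\varphi_0|v\rangle\Big(|0\rangle+\epsilon v\sqrt{\nu/V}\,|1\rangle+O(\epsilon^2)\Big).$$
The squared modulus of the prefactor is a centred Gaussian density, with variances $(1+e^{\pm2r})/4$ that sum to $V$.

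Apply the unitary $U$ of Appendix B with $X=Y=0$. Omitting the prefactor, the two vectors in (3) become, to first order,
$$\begin{aligned}
&(1+\epsilon\kappa_+)|0\rangle e_++\epsilon\gamma(v)|0\rangle e_-+\epsilon v\chi_+/\sqrt V,\\
&(1+\epsilon\kappa_-)|0\rangle e_--\epsilon\gamma(v)^*|0\rangle e_++\epsilon v\chi_-/\sqrt V .
\end{aligned}$$
The remainders are bounded by $\epsilon^2$ times a polynomial in $|u|$ and $|v|$. Take $M=[0]\otimes[e_+]+M'$, where $M'$ is the Helstrom projector in the span of $\chi_\pm$. The risk converges to the expression in braces in (19).

### Converse

The function $\Lambda$ is homogeneous of degree one, decreasing in $\nu$, and jointly convex, since $\sqrt{y^2-x^2}$ is concave on $y\ge|x|$. It is nonnegative and vanishes at $V=0$, so it increases with $V$. Therefore $R^{\rm faint}(\nu)$ is the minimum of $g_qx+g_py+\Lambda(x+y,\nu)$ over the convex set
$$\mathcal C=\big\{(x,y):\ x,y>\tfrac14,\ \ (x-\tfrac14)(y-\tfrac14)\ge\tfrac1{16}\big\}.$$
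In particular, $R^{\rm faint}$ is convex and nonincreasing.

Consider an outcome as in (B.1) that also has $\nu_\omega=n\operatorname{tr}\sigma_\omega\hat n\le E$. Then $1-\lambda_0\le\nu_\omega\epsilon^2$. For small $\epsilon$, the projector $P$ therefore has rank one, say $P=[o]$, and
$$\phi=\phi_0(u)\,|o\rangle+\epsilon\chi,\qquad P\chi=0,\qquad\|\chi\|^2\le\nu_\omega .$$

Let $V_q'$ and $V_p'$ be the posterior variances of $\operatorname{Re}u$ and $\operatorname{Im}u$. By (1), they equal $z(\frac14+\operatorname{Var}\hat q)$ and $z(\frac14+\operatorname{Var}\hat p)$ in the state $\rho_\omega$. So $(V_q',V_p')\in z\,\mathcal C$. The operator $X$ in (B.3) is now a bounded multiple of $P$, and $P\phi\simeq\phi$. Hence (B.3) contributes at least $g_qV_q'+g_pV_p'-o(1)$ to $R_\omega$.

Write the component of $u\phi_0$ orthogonal to $\phi_0$ as $\sqrt V\zeta$, with $\|\zeta\|=1$. Then $V=V_q'+V_p'+o(1)$. Multiply (B.4) by $G\zeta^*$ and integrate over $u$. This cannot increase norms, and it removes the terms proportional to $\phi_0$. By (B.2), what remains is $(1-M)\chi_+'$ and $M\chi_-'$ up to $o(1)$, where
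$$\chi'_\pm=\chi_0\otimes e_\pm+b_\pm\sqrt V\,|o\rangle\otimes f,\qquad\chi_0=\int G\,\zeta^*\chi\,d^2u,\qquad|\chi_0|^2\le\nu_\omega .$$
By (18), these contribute at least $\Lambda(V,\nu_\omega)-o(1)$. Altogether,
$$R_\omega\ge zR^{\rm faint}(\nu_\omega/z)-o(1).$$
The outcomes with $\nu_\omega>E$ have probability at most $\nu/E$. Averaging as in Step 4 gives $\liminf_nR_{n,\mu}\ge zR^{\rm faint}(\nu/z)$, and $z\to1$ proves (19).

## Appendix E. The multimode inequality, Eq. (22)

We gradually reveal the amplitude through Gaussian noise and follow the entropy of the memory. This interpolation is familiar from the classical information–estimation relation [19] and from stochastic localisation [20].

Let $u\in\mathbb C^m$ have density $\langle u|\rho|u\rangle/\pi^m$. Let a memory, identified with the support of $\rho$, hold the pure state proportional to $\sqrt\rho\,|u\rangle$. Its average state is $\rho$. Reveal $Z=u+\zeta/\sqrt y$, where $\zeta$ is an independent standard complex Gaussian vector.

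Conditioned on $Z$, we are in the situation of Section 2 for the variable $u-Z$, with $K=\sqrt\rho\,\hat D(Z)$, $\mu^2=1/y$ and $z=1/(1+y)$. Let $\sigma_Z=AA^\dagger$ and $\rho_Z=A^\dagger A$ be the corresponding states, and put $S_y=\mathbb E\,S(\sigma_Z)$. By concavity, $S_y$ is nonincreasing and lies in $[0,S(\rho)]$. Therefore
$$S(\rho)\ge-\int_0^\infty\frac{dS_y}{dy}\,dy. \tag{E.1}$$

*Growth of the Fisher information.* By (A.1), the optimal mean square error before $Z$ is revealed, averaged over the $2m$ quadratures, is $(1+t)/4$. Each quadrature of $Z$ is another estimate, with independent centred error of variance $1/2y$. Taking the best linear combination of the two estimates and using (5), we get
$$\frac z4\big(1+\mathbb E\,\bar F(\rho_Z)\big)\le\Big(\frac4{1+t}+2y\Big)^{-1}.$$
Equivalently,
$$\mathbb E\,\bar F(\rho_Z)\le t_y,\qquad\text{where}\quad\frac{1+t_y}{1-t_y}=(1+y)\frac{1+t}{1-t}. \tag{E.2}$$

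*Decay of the entropy.* Raising $y$ to $y+\beta$ is equivalent to revealing, in addition, $Z'=\sqrt\beta\,(u-Z)+\zeta'$ with fresh standard noise $\zeta'$. Hence
$$S_y-S_{y+\beta}=\mathbb E\,D(\sigma_{Z,Z'}\|\sigma_Z),$$
where $D$ is the relative entropy. Fix $Z$ and $Z'$, and let $\beta\to0$. The density of $Z'$ tends to the standard Gaussian one. By Bayes' rule and (1),
$$\sigma_{Z,Z'}\propto\sigma_Z+\sqrt{\beta z}\sum_jA\big(Z_j'^*a_j+Z'_ja_j^\dagger\big)A^\dagger+O(\beta).$$

The state $\sigma_Z$ is invertible on the finite-dimensional memory. For traceless Hermitian $\Delta$, the expansion of $D(\sigma_Z+\Delta\|\sigma_Z)$ starts with
$$\frac12\sum_{i,l}|\Delta_{il}|^2\,\frac{\ln\lambda_i-\ln\lambda_l}{\lambda_i-\lambda_l}.$$
We discard the nonnegative terms with $\lambda_i=\lambda_l$, which include all those affected by normalisation. Fatou's lemma then gives, for almost every $y$,
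$$-\frac{dS_y}{dy}\ge z\,\mathbb E\sum_j\ \sum_{\lambda_i\ne\lambda_l}|(a_j)_{il}|^2\,\frac{\lambda_i\lambda_l\ln(\lambda_i/\lambda_l)}{\lambda_i-\lambda_l}. \tag{E.3}$$
Matrix elements refer to the eigenbasis of $\rho_Z$, and terms with a zero eigenvalue vanish.

*Comparison.* For one mode $j$, and for $\lambda_i\ne\lambda_l$, put
$$x_{il}=\frac{\lambda_i-\lambda_l}{\lambda_i+\lambda_l},\qquad c_{il}=(\lambda_i+\lambda_l)|(a_j)_{il}|^2 .$$
Then
$$\sum c_{il}x_{il}=\operatorname{tr}\rho_Z[a_j,a_j^\dagger]=1,\qquad\sum c_{il}x_{il}^2=F_j(\rho_Z),$$
and the inner sum in (E.3) is $\sum c_{il}x_{il}\theta(x_{il})$. The same identities for $\rho$ show that $t>0$, so $t_y\in(0,1)$.

Let $\ell-\ell'x$ be a supporting line of $\check\theta$ at $t_y$. Since $\check\theta\ge0$ and $\check\theta(1)=0$, we have $\ell,\ell'\ge0$. The inequality $x\theta(x)\ge x(\ell-\ell'x)$ holds for $x>0$ by construction. It also holds for $x<0$, where the left side is nonnegative and the right side is nonpositive. The inner sum is therefore at least $\ell-\ell'F_j(\rho_Z)$, and (E.2) gives
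$$-\frac{dS_y}{dy}\ge\frac{m\,\check\theta(t_y)}{1+y}.$$
Since $dy/(1+y)=2\,dt_y/(1-t_y^2)$, Eq. (E.1) proves the first inequality in (22).

*The constant.* Differentiation shows that $\int_t^12\theta(x)\,dx/(1-x^2)=H((1-t)/2t)$. The second inequality in (22) thus holds with
$$\delta=\int_0^1\frac{2\,[\theta(x)-\check\theta(x)]}{1-x^2}\,dx .$$
The series
$$\theta(x)=\frac1{2x}-\sum_{k\ge1}\frac{x^{2k-1}}{4k^2-1}$$
shows that $\theta''$ is decreasing, so $\theta$ is first convex and then concave. Hence $\check\theta=\theta$ up to the point $x_*$ that minimises $\theta(x)/(1-x)$. Beyond it, $\check\theta=B_*(1-x)$, where $B_*>0$ is the minimum value. Numerically $x_*\approx0.702$ and $B_*\approx1.5045$, which gives
$$\delta=H\Big(\frac{1-x_*}{2x_*}\Big)-2B_*\ln\frac2{1+x_*}\approx0.0768 .$$
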